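\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Phase diagrams of stochastic and Boltzmann-like models for imitative behavior, and their relation to computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Master equations with pair interactions describe behavioral changes in large populations, and the emergence of a convention appears in them as a phase transition. Here, the possible phase diagrams are determined for models with finitely many strategies, constant rates that are rational apart from the control parameters, and spontaneous changes that connect all strategies. A model is called disordered if its Boltzmann-like equations relax exponentially to a single distribution, and ordered if they have two disjoint attractors. Two sets of parameter values are the disordered and the ordered phase of some model if and only if they are disjoint and effectively open. With enough strategies, imitation and spontaneous changes produce all these diagrams. Consequently, there is a fixed one-parameter model for which no algorithm distinguishes a spectral gap that stays positive in large populations from an exponentially small one. In another model the ordered phase ends at Chaitin's number. For a model in which two of the strategies are equivalent, it is also undecidable whether the stationary distribution favors a convention.
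\end{abstract}

\section{Introduction}

Large populations whose members change their behavior at random are commonly described by a \emph{master equation}. This approach underlies quantitative sociology \cite{WH} and the stochastic theory of evolutionary games \cite{Young,BW}. Helbing \cite{He} built such an equation from spontaneous changes and pair interactions, and related it to \emph{Boltzmann-like equations} and to the \emph{game dynamical equations}. For two equivalent strategies with success-dependent imitation he found a phase transition: below an explicit rate of spontaneous changes the distribution becomes bimodal, and a \emph{behavioral convention} emerges. He also observed that Boltzmann-like equations can violate the $H$-theorem, with oscillatory and, in numerical examples, chaotic solutions. This raises a general question. For which rates does a population relax to one distribution, for which does it order, and can the answer be found from the rates?

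Several results suggest that the answer may be complicated. Game dynamical equations and chemical kinetics can approximate arbitrary dynamics \cite{AFP,Plesa}, and basin probabilities of game dynamical equations can be uncomputable \cite{Hirota}. Global stability is undecidable for piecewise affine maps \cite{BBKT} and, by recent work of Korda \cite{Korda} and of Shevchenko, Liu and Liu \cite{SLL}, for polynomial vector fields. A failure of stability, however, may be caused by exceptional solutions that a fluctuating population quickly leaves, so it need not produce a phase transition. For quantum lattice systems, the spectral gap \cite{CPW}, phase diagrams \cite{BCW}, critical points \cite{PLC} and rapid mixing \cite{Lin} are known to be undecidable or uncomputable. These constructions store a computation in the lattice. A well-mixed population has no such storage: its state is a fixed number of noisy frequencies.

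In the following, the possible phase diagrams of well-mixed populations with constant rates will be characterized completely. The only restriction is that the two phases are disjoint and that each is a union of boxes which an algorithm can list. All such diagrams occur for imitative processes. As a consequence, the spectral gap of a classical mean-field master equation is undecidable, and so is the selforganization of a convention in its stationary distribution. The number of strategies is finite and independent of the parameters, but it is large and is not estimated here.

The results are stated in section 3. Section 4 shows that imitation reproduces inward-pointing polynomial equations \emph{exactly}, on a globally attracting manifold. Sections 5 and 6 construct polynomial equations with prescribed phases, and sections 7 and 8 return to the master equation.

\section{The configurational master equation}

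Consider $N$ individuals with strategies $x\in\{1,\dots,S\}$. The \emph{configuration} $\n=(n_1,\dots,n_S)$ lists the occupation numbers, so $\n/N$ lies in the simplex $\Delta$ of strategy distributions. Let $\e_x$ be the unit vectors. The transition $\n\to\n+\e_{x'}-\e_x$ has the rate $Nr_{x'x}(\n/N)$, where
\begin{equation}
 r_{x'x}(P):=\Big[w_1(x'|x)+\sum_y w_2(x'|x,y)P(y)\Big]P(x).
\end{equation}
\begin{itemize}
\item The constants $w_1(x'|x)\ge0$ are the rates of \emph{spontaneous changes}. We always assume that every strategy can be reached from every other one by a sequence of such changes.
\item The constants $w_2(x'|x,y)\ge0$ are the rates of changes from $x$ to $x'$ in a \emph{pair interaction} with a partner who uses $y$. The model is \emph{imitative} if they vanish unless $x'=y$.
\end{itemize}
This Markov chain is irreducible. Its master equation has a unique stationary distribution $\pi_N$, which we also regard as a distribution of $\n/N$ on $\Delta$. The \emph{spectral gap} is
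\[
 \gamma_N:=\min\{-\operatorname{Re}\lambda:\ \lambda\ne0\text{ is an eigenvalue of the generator}\}.
\]
The \emph{Boltzmann-like equations} are
\begin{equation}\label{boltz}
 \frac{dP}{dt}=F(P):=\sum_{x,x'}r_{x'x}(P)(\e_{x'}-\e_x).
\end{equation}
For an imitative model these are game dynamical equations with mutation rates $w_1$ and the antisymmetric payoff matrix $w_2(x|y,x)-w_2(y|x,y)$.

Let $\phi_t$, $t\ge0$, be the flow of (\ref{boltz}) on $\Delta$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We shall use the law of large numbers in the following form \cite{DN}: for all $T,\eps>0$, uniformly in the initial configuration,
\begin{equation}\label{lln}
 \Pr\Big(\sup_{t\le T}\big|\n(t)/N-\phi_t(\n(0)/N)\big|>\eps\Big)\le Ce^{-cN}.
\end{equation}
We have $\dot P(x')\ge\sum_xw_1(x'|x)P(x)-CP(x')$. Hence there is $p_0>0$ such that all entries of $\phi_t(P)$ are at least $2p_0$ for $t\ge1$ and $P\in\Delta$.

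\section{Phase diagrams and behavioral conventions}

A \emph{trap} is a nonempty compact set $U$ such that, for some $T>0$, $\phi_t(U)\subset\inte U$ for all $t\in[T,2T]$. Interiors are taken relative to the phase space. By continuity, a neighborhood of $U$ is then mapped into $U$ for all $t\ge T$. An \emph{attractor} is a nonempty compact invariant set that uniformly attracts a neighborhood. Every trap contains an attractor, and small closed neighborhoods of an attractor are traps. We distinguish two kinds of models:
\begin{itemize}
\item A model is \emph{disordered} if there is $P_0\in\Delta$ with $|\phi_t(P)-P_0|\le Ce^{-ct}|P-P_0|$ for all $P\in\Delta$ and $t\ge0$. It then obeys an $H$-theorem: for large $T$, the smooth function
\begin{equation}\label{H}
 H(P):=\int_0^T|\phi_t(P)-P_0|^2\,dt
\end{equation}
is comparable to $|P-P_0|^2$ and satisfies $dH/dt\le-cH$.
\item A model is \emph{ordered} if it has two disjoint traps or, equivalently, two disjoint attractors.
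\end{itemize}
A \emph{family} is a model in which $\ell\ge1$ of the rates are free control parameters $W\in(0,\infty)^\ell$, and all others are fixed rational numbers. Its \emph{disordered phase} and \emph{ordered phase} are the corresponding sets of parameter values. A set is \emph{effectively open} if it is the union of a list, possibly empty or infinite, of open boxes with rational corners that is produced by an algorithm.

\begin{theorem}\label{main}
Two sets $\cD,\cO\subset(0,\infty)^\ell$ are the disordered and the ordered phase of some family if and only if they are disjoint and effectively open. In this case the family can be chosen imitative, with spontaneous rates as control parameters, and such that
\begin{align*}
 &\textstyle\inf_N\gamma_N>0 &&\text{for } W\in\cD,\\
 &\textstyle\limsup_{N\to\infty}N^{-1}\ln\gamma_N<0 &&\text{for } W\in\cO,\\
 &\textstyle\lim_{N\to\infty}N^{-1}\ln\gamma_N=0 &&\text{for } W\notin\cO.
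\end{align*}
\end{theorem}

A second attractor may be metastable and carry almost no stationary probability. The next theorem concerns the stationary distribution itself. Strategies $1$ and $2$ are called \emph{equivalent} if some permutation of the strategies exchanges them and preserves all rates.

\begin{theorem}\label{conv}
Let $\cD,\cO\subset(0,\infty)^\ell$ be disjoint and effectively open. There are $c_*>0$ and an imitative family with equivalent strategies $1$ and $2$, with spontaneous rates as control parameters, such that for $N\to\infty$:
\begin{itemize}
\item[(a)] if $W\in\cD$, then $\pi_N(|n_1-n_2|>\eps N)\to0$ for every $\eps>0$;
\item[(b)] if $W\in\cO$, then $\pi_N(n_1-n_2>c_*N)$ and $\pi_N(n_2-n_1>c_*N)$ both tend to $1/2$.
\end{itemize}
\end{theorem}

Case (b) is the selforganization of a convention. The family differs from that of Theorem \ref{main}, and nothing is asserted about it for $W\notin\cD\cup\cO$.

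\begin{corollary}
For imitative families with one control parameter the following holds.
\begin{itemize}
\item[(a)] For a certain fixed family, no algorithm decides from a positive integer $W$ whether $\gamma_N$ is bounded below or exponentially small, even if one of the two is promised. For another fixed family, the same is true of the alternatives (a) and (b) of Theorem \ref{conv}.
\item[(b)] Let $\Omega>0$ be the limit of a computable increasing sequence of rationals, for example Chaitin's uncomputable number \cite{Chaitin}. There is a family that is ordered, and has an exponentially small gap, exactly for $W<\Omega$.
\item[(c)] A family with ordered phase $(0,W_c)$ and disordered phase $(W_c,\infty)$ exists if and only if the number $W_c>0$ is computable.
\end{itemize}
\end{corollary}

\begin{proof}
There are two disjoint recursively enumerable sets of positive integers that no algorithm separates \cite{Rogers}. For (a), take their open $\frac12$-neighborhoods as $\cD$ and $\cO$. For (b), take $\cO=(0,\Omega)$ and $\cD=\emptyset$. For (c), both intervals are effectively open exactly if $W_c$ can be effectively approximated from both sides.
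\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
In a disordered model every trap contains $P_0$, so the phases are disjoint.

A model is disordered if and only if $\max_\Delta\|D\phi_T\|<1$ for some integer $T$, where derivatives are taken along $\Delta$. Indeed, a contraction $\phi_T$ has a unique fixed point, which is stationary and attracts exponentially. Conversely, in a disordered model $\|D\phi_t(P_0)\|\le Ce^{-ct}$. So some $\phi_t$ has a derivative of norm at most $1/2$ near $P_0$. All solutions stay there after a common time, and the chain rule gives the claim.

A model is ordered if and only if there are finite nonempty sets $E_1,E_2\subset\Delta$ of rational points, a rational $\eps>0$ and an integer $T\ge1$ such that, in the maximum norm, $\dist(E_1,E_2)>2\eps$ and
\[
 \max\{\dist(\phi_t(P),E_i):\ \dist(P,E_i)\le\eps,\ T\le t\le2T\}<\eps\qquad(i=1,2).
\]
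This condition exhibits two disjoint traps. Conversely, given two such traps, take $\eps$ small and $E_i$ within Hausdorff distance $\eps/2$ of them.

Both conditions are open in $W$. Both maxima, taken also over a closed rational box of parameters, can be computed to any precision by numerical integration. An algorithm can therefore list all boxes on which one of these conditions is verified, and they exhaust the respective phase.
\end{proof}

From now on we put $\kappa_j:=W_j/(1+W_j)$. This map takes rational boxes to rational boxes, and we regard $\cD,\cO$ as disjoint effectively open subsets of $(0,1)^\ell$.

\section{Imitative processes with prescribed dynamics}

Let $A\subset A'$ be compact and forward invariant. We say that $A$ \emph{attracts $A'$ exponentially} if $\dist(\phi_t(P),A)\le Ce^{-ct}\dist(P,A)$ for $P\in A'$. This relation is transitive. For let $A_2$ attract $A_1$ and $A_1$ attract $A_0$ exponentially, and put $d_i:=\dist(\cdot,A_i)$. Comparing $P\in A_0$ with a nearest point of $A_1$ gives, for a large fixed $T$,
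\[
 d_1(\phi_TP)\le\tfrac12d_1(P),\qquad d_2(\phi_TP)\le\tfrac12d_2(P)+Cd_1(P).
\]
Since $d_1\le d_2$, it follows that $d_2(\phi_{kT}P)\le(1+2Ck)2^{-k}d_2(P)$.

\begin{proposition}\label{real}
Let $Q\subset\mathbb R^d$ be a closed box with rational corners. Let $f(X,\kappa)$ be a polynomial vector field with rational coefficients that points strictly inward on every face of $Q$, for all $\kappa\in[0,1]^\ell$. Then there is an imitative family, with spontaneous rates $W$ as control parameters, with the following property. For every $W$ there is a smooth embedding $Q\to\Delta$ that maps the solutions of $\dot X=f(X,\kappa)$ to solutions of (\ref{boltz}), and whose image $\cM$ attracts $\Delta$ exponentially.

If $Q$ and the equations are symmetric under $X_1\mapsto-X_1$, then strategies $1$ and $2$ can be made equivalent, with $P(1)-P(2)=c_0X_1$ on $\cM$ and $c_0>0$ independent of $W$.
\end{proposition}

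\begin{proof}
\emph{Step 1: Monomials.} We introduce monomials as new variables, as in Brenig's transformation \cite{Brenig}, and add terms that make them attracting. Rescale $Q$ to $[0,1]^d$. For a large integer $K$, the polynomials $G_i^+:=f_i+KX_i$ and $G_i^-:=-f_i+K(1-X_i)$ are positive on $[0,1]^{d+\ell}$, and
\[
 f_i=G_i^+(1-X_i)-G_i^-X_i .
\]
They remain positive on $[-\eta,1+\eta]^{d+\ell}$ for a small rational $\eta>0$. Let $u_1,u_2,\dots$ be the affine functions $\eta+X_i$, $1+\eta-X_i$, $\eta+\kappa_j$, $1+\eta-\kappa_j$. A polynomial that is positive on a compact convex polytope with interior is a nonnegative combination of products of the affine functions defining its faces \cite{Handelman}. So the $G_i^\pm$ are nonnegative combinations of monomials in the $u_j$. The coefficients can be taken rational, since they solve a rational linear system.

Allow negative exponents in monomials. Along $\dot X=f$, $\dot\kappa=0$, every $\dot u_j/u_j$ is a rational linear combination of monomials. Choose a finite list $m_1,m_2,\dots$ that contains all monomials occurring in the $G_i^\pm$ and the $\dot u_j/u_j$, and such that
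\[
 m_k=A_k/B_k\quad\text{with}\quad A_k,B_k\in\{1,u_1,u_2,\dots,m_1,\dots,m_{k-1}\}.
\]
This is possible because multiplication by $u_j$ is division by $1/u_j$. Then $\dot m_k=L_k(m)m_k$ with rational linear forms $L_k$, and $G_i^\pm$ becomes a linear form $G_i^\pm(m)$ with nonnegative coefficients.

Replace each $m_k$ by a variable $v_k$, also inside $A_k$ and $B_k$, and consider
\begin{equation}\label{gates}
 \dot X_i=G_i^+(v)(1-X_i)-G_i^-(v)X_i,\qquad
 \dot v_k=\Lambda(A_k-B_kv_k)+L_k(v)v_k .
\end{equation}
Choose successively rational intervals $[v_k^-,v_k^+]\subset(0,\infty)$ whose interiors contain all values of $A_k/B_k$, when $X$, $\kappa$ and $v_1,\dots,v_{k-1}$ range over their intervals. For constant $\kappa$, the graph $v=m(X,\kappa)$ is forward invariant and carries the flow of $f$. The errors $\eps_k:=v_k-m_k(X,\kappa)$ satisfy
\[
 \frac{d}{dt}|\eps_k|\le-c\Lambda|\eps_k|+C\Lambda\sum_{j<k}|\eps_j|+C\sum_j|\eps_j|
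\]
on the whole box, with $c,C$ independent of $\Lambda$. Indeed, $A_k-B_kv_k=-B_k\eps_k+O(\sum_{j<k}|\eps_j|)$, and the remaining terms of $\dot\eps_k$ form a Lipschitz function that vanishes on the graph. Take first $\vartheta>0$ small and then the integer $\Lambda$ large. Then $\sum_k\vartheta^k|\eps_k|$ decays exponentially.

\emph{Step 2: Switches.} For large $\Lambda$ we also have $\dot v_k>0$ at $v_k^-$ and $\dot v_k<0$ at $v_k^+$, whatever value $L_k$ takes on the box. Rescale the $v_k$ to $[0,1]$ and call them $X_{d+1},X_{d+2},\dots$. Every equation (\ref{gates}) now has the form
\begin{equation}\label{switch}
 \dot X_i=\alpha_i(1-X_i)-\beta_iX_i ,
\end{equation}
where $\alpha_i,\beta_i$ are rational affine functions of all variables that are positive on the unit cube. We append the $\kappa_j$ to the list of variables, with
\begin{equation}\label{input}
 \dot\kappa_j=W_j(1-\kappa_j)-\kappa_j .
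\end{equation}
Apart from the term with $W_j$, this is (\ref{switch}) with $\alpha_i=0$ and $\beta_i=1$. Let $\nu$ be the total number of variables.

\emph{Step 3: Imitation.} Take $2\nu$ strategies $(i,\pm)$, and put $\mu_i:=P(i,+)+P(i,-)$. On $\Delta_0:=\{P\in\Delta:\mu_i=1/\nu\text{ for all }i\}$ use the coordinates $X_i=\nu P(i,+)$. An affine function is the sum of its minimum on the cube and a nonnegative combination of the $X_j$ and $1-X_j$. Since $\sum_yP(y)=1$, we can therefore write
\[
 \alpha_i=\sum_ya_{iy}P(y),\qquad\beta_i=\sum_yb_{iy}P(y)
\]
on $\Delta_0$. The coefficients are rational and positive, except that $a_{iy}=0$ for the variables $\kappa_j$. These formulas extend $\alpha_i,\beta_i$ to $\Delta$. With $k_{iy}:=a_{iy}+b_{iy}$, define the model as follows:
\begin{itemize}
\item An individual using $(i,+)$ or $(i,-)$ imitates a partner using $y$ at the rate $k_{iy}$.
\item Strategy $y$ changes spontaneously to $(i,+)$ at the rate $a_{iy}/\nu$, and to $(i,-)$ at the rate $b_{iy}/\nu$.
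\item If $i$ belongs to $\kappa_j$, then $(i,-)$ changes spontaneously to $(i,+)$ at the rate $W_j$.
\end{itemize}
The spontaneous changes connect all strategies. Put $\delta_i:=\mu_i-1/\nu$. Apart from the terms with $W$, equation (\ref{boltz}) for $x=(i,+)$ reads
\[
 \dot P(x)=\frac{\alpha_i}{\nu}-(\alpha_i+\beta_i)P(x)+P(x)\sum_jk_{jx}\delta_j .
\]
For $x=(i,-)$ the first term is $\beta_i/\nu$. Adding the two equations gives
\[
 \dot\delta_i=\sum_j(\varrho_{ji}\delta_j-\varrho_{ij}\delta_i),\qquad
 \varrho_{ji}:=\sum_{x=(i,\pm)}k_{jx}P(x)\ge k_0\mu_i ,
\]
where $k_0:=\min k_{iy}>0$. Because $\sum_j\delta_j=0$, we may replace $\varrho_{ji}$ by $\varrho_{ji}-k_0\mu_i\ge0$ in the first term. Using $\sum_i\mu_i=1$, we obtain $\frac{d}{dt}\sum_i|\delta_i|\le-k_0\sum_i|\delta_i|$.

Thus $\Delta_0$ attracts $\Delta$ exponentially, and on $\Delta_0$ the equations are exactly (\ref{switch}) and (\ref{input}). The subset $\{\kappa_j=W_j/(1+W_j)\}$ attracts $\Delta_0$ exponentially, and the graph $\cM$ of step 1 attracts this subset exponentially. Transitivity proves the first assertion.

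\emph{Step 4: Symmetry.} In the symmetric case, add variables $\tilde v_k$ for the mirror images of the $m_k$, obeying the mirror images of the equations for the $v_k$. Replace the equations for $X_1,\dots,X_d$ in (\ref{gates}) by the mean of themselves and their mirror images. The invariance of the graph and the error estimate are unchanged. The reflection now acts on the strategies: it exchanges $1:=(1,+)$ with $2:=(1,-)$, and the strategies of $v_k$ with those of $\tilde v_k$. Averaging the coefficients in step 3 with their mirror images makes all rates invariant. Finally, $P(1)-P(2)$ is a fixed positive multiple of the original coordinate $X_1$.
\end{proof}

We identify $Q$ with $\cM$. All compact invariant subsets of $\Delta$ lie in $\cM$.

\begin{lemma}\label{traps}
If $U_0$ is a trap in $\cM$, then every neighborhood of $U_0$ in $\Delta$ contains a trap $U$ of (\ref{boltz}) with $U_0\subset\inte U$.
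\end{lemma}

\begin{proof}
For small $\eps$ and large $T$, the maps $\phi_t$ with $t\ge T$ take the $2\eps$-neighborhood of $U_0$ in $\cM$ into $U_0$, and they at least halve the distance to $\cM$. Take
\[
 U:=\{P:\dist(P,U_0)\le\eps,\ \dist(P,\cM)\le\eps'\},
\]
where $\eps'\le\eps$ is so small that solutions starting within $\eps'$ of each other remain closer than $\eps$ up to time $2T$.
\end{proof}

\section{A machine that tests the control parameters}

We use machines with finitely many control states and registers $\omega\in\C^k$. A \emph{transition} $\tau$ leads from a state $s(\tau)$ to a state $s'(\tau)$. It applies when $\omega$ lies in its \emph{guard} $U_\tau$, a product of closed discs. Transitions from the same state have disjoint guards, and the machine \emph{stops} if none applies. The transition changes $\omega$ by a map $\Phi_\tau$, which acts on each register by a composition of the operations
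\begin{equation}\label{ops}
 \omega_i\mapsto q^{\pm1}\omega_i,\qquad\omega_i\mapsto\omega_i\pm1,\qquad\omega_i\mapsto\omega_i\pm b_i,\qquad\text{where } q:=e^{-2\pi}.
\end{equation}
Here $b_i$ is $0$ or one of the $\kappa_j$, fixed for each register. Each of the finitely many transitions also has an \emph{inner guard} $U'_\tau$, formed by smaller concentric discs. A run is \emph{safe} if it always lies in the inner guards. Runs may start from any control state and any register contents.

\begin{proposition}\label{machine}
There is a machine such that, for $\kappa\in(0,1)^\ell$:
\begin{itemize}
\item[(a)] if $\kappa\in\cD$, there is no infinite run;
\item[(b)] if $\kappa\notin\cD$, there is an infinite safe run;
\item[(c)] if $\kappa\in\cO$, there is a periodic run in the interiors of the inner guards, and the composition of its maps over one period contracts every register;
\item[(d)] if $\kappa\notin\cO$, every infinite run has segments that expand some register by arbitrarily large factors.
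\end{itemize}
\end{proposition}

The difficulty in (a) is that a run may start from meaningless data. We use Hooper's idea of recursively starting fresh computations \cite{Hooper}, with a symmetric recursion resembling that of \cite{COT}. Computations are undone as by Bennett \cite{Bennett}, and real numbers are represented by balanced words as by Kari \cite{Kari}.

\subsection{Construction}

\emph{Stacks.} As usual \cite{Moore}, a register can hold a stack over an alphabet $\{1,\dots,m\}$. Let $\rho$ be a power of $q$ with $\rho(m+1)<1/8$. Pushing $a$ is the map $\omega_i\mapsto a+\rho\omega_i$, and popping $a$ is its inverse. The top symbol is $a$ if $|\omega_i-a|\le1/4$. Every guard prescribes a top symbol for every stack, and the inner guards use the radius $1/8$. After a push the top symbol is the pushed one, and a pop restores the previous content exactly. Hence every complex number behaves as a finite or infinite stack, and the machine stops if a stack is exhausted. An infinite word $a_0a_1\dots$ is represented by $\sum_ja_j\rho^j$, which lies in the interior of the inner disc about $a_0$.

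\emph{Tokens.} The alphabet contains a marker $\#$ and the \emph{tokens} $\sigma\in\{0,1\}^\ell$. Tokens are moved between two stacks $L_0$ and $L_1$. There are $\ell$ further registers $\zeta=(\zeta_1,\dots,\zeta_\ell)$, with guards $|\zeta_j|\le3$ and inner guards $|\zeta_j|\le2$. Moving $\sigma$ from $L_0$ to $L_1$ adds $\sigma-\kappa$ to $\zeta$, and the opposite move subtracts it. A word of tokens is \emph{balanced} if $|\sum(\sigma-\kappa)|_\infty\le6$ for every block of consecutive tokens.

\emph{The tester.} This is a deterministic automaton with several work stacks, which receives one token in each step. It starts with a marker on each work stack and never removes these. In round $r=1,2,\dots$ it stores $r$ consecutive tokens, with mean $\bar\sigma$. Ignoring the tokens that arrive meanwhile, it then runs the algorithms for $\cD$ and $\cO$ for $r$ steps. If the closed cube with center $\bar\sigma$ and radius $6/r$ lies in one of the boxes produced, it adopts the \emph{verdict} $\cD$ or $\cO$ accordingly and keeps it.

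On a balanced word each of these cubes contains $\kappa$, so every verdict is correct. The length of round $r$ is bounded in terms of $r$. Hence for $\kappa\in\cD\cup\cO$ there is $n_0$ such that every balanced word of length at least $n_0$ receives a verdict. A step of the tester can be undone if one knows its \emph{name}, that is, the state, token and top symbols from which it started.

\emph{The program.} The machine executes the following recursive procedure $\mathrm{CALL}(p)$, where $p\in\{0,1\}$.
\begin{enumerate}
\item Push $\#$ on $L_{1-p}$ and on all work stacks. Put the tester in its initial state.
\item While the top of $L_p$ is a token: execute $\mathrm{CALL}(1-p)$; move the top token of $L_p$ to $L_{1-p}$; feed it to the tester; push the name of this step on a record stack $R$.
\item If the verdict is $\cD$, stop. If it is $\cO$, set a flag and push $\#$ on $L_p$. Otherwise clear the flag.
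\item While the top of $L_{1-p}$ is a token: move it to $L_p$; pop a name from $R$ and undo that step of the tester; execute $\mathrm{CALL}(1-p)$.
\item If the flag is clear, pop $\#$ from $L_{1-p}$ and from all work stacks, and return. Otherwise push $\#$ on $R$, multiply $\zeta$ by $q$, and go to line 1.
\end{enumerate}
Before a subcall, the return address, the flag and the state of the tester are pushed on $R$ as one symbol, which is popped on return. The type $p$ is kept in the control state and is flipped at each call and return. The machine stops if it finds a symbol of the wrong kind or cannot undo a step. It also stops if control returns to a call of type $p$ and the top of $L_p$ is not a token.

\subsection{Proof of Proposition \ref{machine}}

A \emph{fresh call} begins whenever line 1 is executed. Its \emph{word} is the maximal string of tokens on top of $L_p$, and its \emph{size} is the length of this word, possibly infinite. As long as the machine does not stop and no flag is set during a fresh call, induction on the size gives the following description.
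\begin{itemize}
\item In line 2 the words of the subcalls are the reversed proper prefixes of the word, of sizes $0,1,2,\dots$. In line 4 the same subcalls occur in the opposite order.
\item Each subcall restores all registers. So the tester reads the word correctly, and the guards of $\zeta$ force the part that has been moved to be balanced.
\item A fresh call of finite size returns and restores all registers. One of infinite size makes subcalls of all finite sizes.
\end{itemize}
In particular, the first flag set within a fresh call rests on a correct verdict. For $\kappa\notin\cO$, no fresh call ever sets a flag.

\emph{Parts (a) and (d).} Let $\kappa\notin\cO$. We claim that every infinite run contains fresh calls of arbitrarily large finite size. Otherwise all fresh calls have size at most some finite $n$, and all of them return.

The run begins inside some call. Its loops end, because the sizes of successive subcalls increase by one in line 2 and decrease by one in line 4. At line 5 the flag must be clear. Otherwise the ensuing fresh call would finish by finding $\#$ instead of a return address. So the call returns to a caller described by the initial content of $R$. The same argument applies to this caller, and so on.

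At the $i$-th of these returns, let $n_i$ be the number of tokens on top of the returning call's own stack. If the caller has type $p$, then it resumes with $n_i$ tokens on top of $L_{1-p}$ and at least one on top of $L_p$. If it resumes in line 2, it moves at least one more token to $L_{1-p}$, and later moves all of them to $L_p$. If it resumes in line 4, it moves the $n_i$ tokens onto those already on $L_p$. In both cases $n_{i+1}\ge n_i+1$, and for $n_i\ge1$ there is a fresh call of size at least $n_i-1$. This contradicts the bound $n$ and proves the claim.

For $\kappa\in\cD$, a fresh call of finite size at least $n_0$ stops at line 3 at the latest. This proves (a). Line 4 of a fresh call of size $n$ removes $n$ symbols from $L_{1-p}$, so it expands this register by $\rho^{-n}$. This proves (d).

\emph{Parts (b) and (c).} Let $\kappa\notin\cD$. Start $\mathrm{CALL}(0)$ with $\zeta=0$, with the infinite word $\sigma_i:=\lfloor i\kappa\rfloor-\lfloor(i-1)\kappa\rfloor$ on $L_0$, and with infinitely many markers on all other stacks. The tokens always keep their order. When the first $i$ of them are on $L_1$, we have $\zeta=\lfloor i\kappa\rfloor-i\kappa$, as long as $\zeta$ has not been multiplied by $q$. So $|\zeta_j|<1$ during this time, and the verdict $\cD$ does not occur. If $\kappa\notin\cO$, no flag is set, and the run is infinite and safe.

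If $\kappa\in\cO$, a flag is eventually set, since otherwise a subcall of size $n_0$ would reach line 3 with the verdict $\cO$. Consider the first call that sets it. Its subcalls in line 4 repeat those of line 2, so it reaches line 5 and restarts with the same word, again followed by a marker. This cycle repeats forever, and from the second cycle on it consists of the same transitions. Each cycle pushes one extra marker on every stack and multiplies $\zeta$ by $q$. It therefore contracts every register.

If the first cycle starts with $\zeta=\zeta^0$, then the values of $\zeta$ in later cycles are shifted by $(q^j-1)\zeta^0$. They stay in the interior of the inner guards, and so do their limits for $j\to\infty$. The stacks always represent infinite words, and so do their limits. The fixed point of the cycle thus gives the periodic run in (c), which is also a run as required in (b). \qed

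\section{Oscillatory solutions that run the machine}

\begin{proposition}\label{flow}
There is a polynomial vector field $f(X,\kappa)$ with rational coefficients on a box $Q=[-4,4]^d$, pointing strictly inward for all $\kappa\in[0,1]^\ell$, such that $f(0,\kappa)=0$ and $d|X|/dt\le-|X|$ whenever $|X|\le1$ or $|X|\ge3$. For $\kappa\in(0,1)^\ell$ it has the following properties.
\begin{itemize}
\item[(a)] All solutions tend to $0$ if and only if $\kappa\in\cD$.
\item[(b)] If $\kappa\in\cO$, there is an attractor in $\{2\le|X|<3\}$.
\item[(c)] If $\kappa\notin\cO$, the limit set of every solution meets the closure of the basin of $0$.
\end{itemize}
\end{proposition}

\subsection{Exact register operations}

The operations (\ref{ops}) must be exact, because any fixed error would destroy the deep symbols of a stack. We obtain them by analytic continuation along loops, which depends only on the homotopy class. Consider, for $z\ne\pm1,\pm i$ and $b\in[0,1]$,
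\begin{equation}\label{fuchs}
 \frac{dv}{dz}=\frac{2iz}{z^2-1}\,v+\frac1{z-i}+\frac b{z+i}=:\frac{R_b(z,v)}{z^4-1}.
\end{equation}
Here $R_b(z,v)$ is a polynomial in $z,v,b$ with coefficients in $\mathbb Z[i]$. The homogeneous equation has the solution $(1-z^2)^i$. So a positive loop from $0$ around $1$ changes $v(0)$ by an affine map with slope $e^{-2\pi}=q$. Let $v_b$ be its fixed point. In the strip $|\operatorname{Re}z|<1$ the homogeneous solution is single-valued, and it equals $2^i$ at $z=\pm i$. By variation of constants, positive loops in this strip around $i$ and $-i$ add $2\pi i\,2^{-i}$ and $2\pi i\,2^{-i}b$ to $v(0)$.

For $|z|\le1/2$, define the \emph{content} of $(z,v)$ as
\[
 \omega:=\frac{v(0)-v_b}{2\pi i\,2^{-i}},
\]
where $v(\cdot)$ is the solution through $(z,v)$ on this disc. It is smooth in $(z,v,b)$, and it is an invertible affine function of $v$. The three loops and their inverses act on the content by the operations (\ref{ops}). For an \emph{arbitrary} continuous control $u$, the equations
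\begin{equation}\label{control}
 z'=u\,(z^4-1),\qquad v'=u\,R_b(z,v)
\end{equation}
continue $v$ analytically along the path of $z$. We may therefore approximate $u$ without changing the operation performed.

\subsection{The control}

The control states are updated by the familiar two-phase method of Branicky \cite{Branicky}. Label states and transitions by integers in $\{1,\dots,B\}$. Take one pair $(z_i,v_i)$ for each register and two more complex variables $y_1,y_2$, and write $\xi:=(y_1,y_2,z,v)$.

For each $\tau$ choose a smooth loop $Z_\tau:[0,\pi]\to(\C\setminus\{\pm1,\pm i\})^k$ that realizes $\Phi_\tau$ and equals $0$ on $[0,\pi/2]$ and near $\pi$. Fix $0<\delta\le1/4$ such that all coordinates of these loops have distance greater than $2\delta$ from $\pm1,\pm i$. Define sets of pairs $(\xi,\kappa)$, with $\kappa\in[0,1]^\ell$, by
\begin{align*}
 K_\tau&:=\{|y_1-s(\tau)|\le\delta,\ |y_2|\le B+1,\ |z|_\infty\le\delta,\ \omega\in U_\tau\},\\
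 K'_\tau&:=\{|y_1-s(\tau)|\le\delta/2,\ |y_2|\le B+\tfrac12,\ |z|_\infty\le\delta/2,\ \omega\in U'_\tau\}.
\end{align*}
The $K_\tau$ are compact and disjoint. Their union $K$ contains $K':=\bigcup K'_\tau$ in its relative interior.

\begin{lemma}\label{step}
There is a system $d\xi/d\theta=\Gamma(\theta,\xi,\kappa)$, polynomial over $\mathbb Q[i]$ in $\cos2\theta$, $\sin2\theta$, $\operatorname{Re}\xi$, $\operatorname{Im}\xi$ and $\kappa$, with the following property. A solution starting in $K_\tau$ at $\theta=0$ with content $\omega$ exists up to $\theta=\pi$. There its content is exactly $\Phi_\tau(\omega)$, and
\begin{equation}\label{after}
 |y_1-s'(\tau)|<\delta/2,\qquad|y_2|<B+\tfrac12,\qquad|z|_\infty<\delta/2 .
\end{equation}
\end{lemma}

\begin{proof}
We first construct a smooth system. Let $E(\xi,\kappa)$ be smooth and equal to $\tau$ on $K_\tau$. Let $\chi_\tau(y_2)$ be smooth, equal to $1$ for $|y_2-\tau|\le1/4$ and to $0$ for $|y_2-\tau|\ge1/2$. Let $a(\theta)\ge0$ be smooth with compact support in $(0,\pi/2)$. On $[0,\pi]$ put
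\begin{align*}
 y_2'&=a(\theta)\,(E-y_2),\\
 y_1'&=a(\theta-\pi/2)\Big(\sum_\tau\chi_\tau(y_2)s'(\tau)-y_1\Big),\\
 z'&=-a(\theta)z+\sum_\tau\chi_\tau(y_2)Z_\tau'(\theta),
\end{align*}
and let $v_i$ follow (\ref{control}) with $u_i:=z_i'/(z_i^4-1)$.

In the first half-period the solution stays in $K_\tau$. If $\int a$ is large, it ends this half with $|y_2-\tau|\le\delta/4$ and $|z|_\infty\le\delta/4$. In the second half $y_2$ is constant, $z-Z_\tau$ is constant, and $y_1$ comes within $\delta/4$ of $s'(\tau)$.

These solutions fill a compact set on which $z_i^4\ne1$. On a compact neighborhood of it, approximate $y_1'$, $y_2'$ and the $u_i$ uniformly by polynomials of the required kind, keeping the form (\ref{control}). By Gronwall's inequality we can ensure that the solutions change by less than $\delta/4$. This gives (\ref{after}). The new path $z$ stays within $2\delta$ of $Z_\tau$. Closed up by radial segments at its ends, it is therefore homotopic to $Z_\tau$. So the content is changed exactly by $\Phi_\tau$.
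\end{proof}

\subsection{Proof of Proposition \ref{flow}}

We let the direction of $X$ follow this system, and use the radius to remove all solutions that fail to run the machine. A similar separation of direction and radius is used in \cite{Korda,SLL}. Write $X=(X_0,Y)\in\C\times\C^{2+2k}=\mathbb R^d$. For $X_0\ne0$, the direction $X/|X|$ is described by $\theta:=\arg X_0$ and $\xi:=Y/X_0$. For a large integer $D$,
\[
 \Psi(X,\kappa):=|X_0|^{2D}\big(iX_0,\ iY+X_0\Gamma(\theta,\xi,\kappa)\big)
\]
is a real polynomial vector field with rational coefficients. Put
\[
 f:=\Psi^\perp+g(X,\kappa)X,\qquad\Psi^\perp:=|X|^2\Psi-\langle X,\Psi\rangle X,
\]
with a real polynomial $g$ still to be chosen. Real multiples of $X$ do not affect the direction. Hence, for every $g$,
\begin{equation}\label{polar}
 \frac{d|X|}{dt}=g|X|,\qquad\frac{d\theta}{dt}=|X|^2|X_0|^{2D},\qquad\frac{d\xi}{d\theta}=\Gamma .
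\end{equation}
For $|X|\le3$, the speed of the direction is at most some $V_0$ that does not depend on $g$.

Define two compact sets of pairs $(X/|X|,\kappa)$:
\begin{itemize}
\item $\mathcal G$ consists of the solution arcs between consecutive multiples of $\pi$ in $\theta$ that begin and end in $K'$.
\item $\mathcal B$ consists of the pairs with $\operatorname{Im}X_0=0$, except those with $X_0\ne0$ and $(\xi,\kappa)\in\inte K$.
\end{itemize}
They are disjoint, so their distance exceeds some $\eta>0$. Choose $M\ge1$ with $M\eta>2V_0\ln3$ and $4M>\max|\Psi^\perp|$ on $Q\times[0,1]^\ell$. By the Weierstrass theorem there is a rational polynomial $g$ such that, on $Q\times[0,1]^\ell$,
\begin{align*}
 g&\le-M&&\text{if }|X|\le1,\text{ or }|X|\ge3,\text{ or }\dist((X/|X|,\kappa),\mathcal B)\le\eta,\\
 g&\ge1&&\text{if }|X|=2\text{ and }(X/|X|,\kappa)\in\mathcal G .
\end{align*}
Indeed, the two conditions concern disjoint compact sets. The field $f$ points strictly inward and has the stated radial decay. Every solution enters $\{|X|<3\}$ and stays there.

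Consider a solution in $\{|X|\le3\}$ that does not tend to $0$. Then $|X|>1$ at all times. Its direction never comes within $\eta/2$ of $\mathcal B$. Otherwise we would have $g\le-M$ for the time $\eta/(2V_0)$, and $|X|$ would shrink by a factor greater than $3$. Thus $|X_0|$ is bounded below, $\theta\to\infty$, and $(\xi,\kappa)\in K$ whenever $\theta\in\pi\mathbb Z$. By Lemma \ref{step}, \emph{this solution performs an infinite run of the machine}.

Conversely, an infinite safe run gives a solution whose direction stays in $\mathcal G$. If it starts with $|X|=2$, it keeps $|X|\ge2$. Part (a) now follows from Proposition \ref{machine}(a),(b).

For (b), let the periodic run of Proposition \ref{machine}(c) start in the state $s$ with content $\omega^*$. In the transversal section $\{X_0>0\}$ consider the compact set
\[
 |y_1-s|\le\delta/2,\quad|y_2|\le B+\tfrac12,\quad|z|_\infty\le\delta/2,\quad|\omega-\omega^*|_\infty\le\eps,\quad2\le|X|\le3 .
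\]
For small $\eps$ its solutions follow the transitions of the periodic run, with directions in $\mathcal G$. After two periods of the run they are back in the section. They then lie in the interior of the set, by (\ref{after}), the contraction of $\omega$ and the signs of $g$. The intersection of the iterated images is an attractor of this return map. Its orbits form an attractor of the flow in $\{2\le|X|<3\}$.

For (c), suppose that some limit set has a neighborhood disjoint from the basin of $0$. The limit set lies in $\{|X|<3\}$, so all solutions starting near it perform infinite runs. Take a solution within the limit set. By Proposition \ref{machine}(d), a segment of its run expands some register by an arbitrarily large factor $\lambda$. At the beginning of this segment, add $h\in[0,\eps]$ to the content of that register. For a small $\eps$, independent of the segment, all perturbed solutions still perform infinite runs. Their successive points with $\theta\in\pi\mathbb Z$ depend continuously on $h$ and lie in the disjoint compact sets $K_\tau$. So they all use the same transitions. At the end of the segment the contents for $h=0$ and $h=\eps$ differ by $\lambda\eps$. For large $\lambda$ this contradicts the boundedness of the guards. \qed

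\section{Relaxation of the configurational distribution}

The estimates of this section hold for every model of section 2. They use standard methods of large deviation theory \cite{FW} and of coupling \cite{HM}.

For $P\in\Delta$ and an open set $V\subset\Delta$, write $P\rightsquigarrow V$ if the following holds for every $h>0$. There is a piecewise smooth path $\psi:[0,T]\to\Delta$ from $P$ to $V$, with $T\ge1/h$, whose defect $u:=\dot\psi-F(\psi)$ satisfies $|u|\le h$ and $\int|u|^2dt\le h$, and vanishes whenever an entry of $\psi$ is below $p_0$. Besides following solutions, such paths can make two kinds of moves.
\begin{itemize}
\item A jump of small length $\eps$ after time $2$ can be spread linearly over the preceding unit of time. Its defect is $O(\eps)$.
\item A smooth curve of stationary points can be traversed with speed $\eps$. This contributes $O(\eps)$ to $\int|u|^2dt$.
\end{itemize}

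\begin{lemma}\label{steer}
If $P\rightsquigarrow V$, then for every $h>0$ there are $T\ge1/h$ and a neighborhood $V'$ of $P$ such that, for large $N$, $\Pr(\n(T)/N\in V)\ge e^{-hN}$ whenever $\n(0)/N\in V'$.
\end{lemma}

\begin{proof}
Take a path $\psi$ with a very small defect. The jump vectors of the spontaneous changes span the tangent space of $\Delta$, and their rates $r_{x'x}(\psi)$ are bounded below where $u\ne0$. So we can multiply the rates by time-dependent factors $1+O(|u(t)|)$ such that $\psi$ solves the modified Boltzmann-like equations. By the law of large numbers, the modified chain, started near $P$, ends in $V$ with probability at least $1/2$. Its relative entropy with respect to the original chain is $I\le CN\int|u|^2dt$, with $C$ independent of the path. An event of modified probability at least $1/2$ has original probability at least $e^{-2(I+\ln2)}$. This proves the lemma.
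\end{proof}

\begin{proposition}\label{gap}
\begin{itemize}
\item[(a)] In a disordered model, $\inf_N\gamma_N>0$.
\item[(b)] In an ordered model, $\gamma_N\le e^{-cN}$ for large $N$.
\item[(c)] Suppose that $P_0$ is an asymptotically stable stationary point, and that every limit set meets the closure of its basin. Then $N^{-1}\ln\gamma_N\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We use Harris' theorem in the form given by the proof in \cite{HM}. Suppose that a Markov kernel $\Pi$ and a function $V\ge0$ satisfy $\Pi V\le aV+b$ with $a<1$. Suppose also that $\Pi(\n,\cdot)$ and $\Pi(\n',\cdot)$ have a common part of mass $\alpha>0$ whenever $V(\n)+V(\n')\le R$, where $R>2b/(1-a)$. Then $\Pi$ contracts differences of distributions, in a weighted total variation norm, by a factor less than $1$ that depends only on $a,b,R,\alpha$. It suffices to verify these conditions for the kernel at time $1$, uniformly for large $N$.

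Take $V(\n):=NH(\n/N)$ with $H$ from (\ref{H}). By Taylor's formula the generator applied to $V$ is at most $-cV+C$. This gives the first condition.

In the second condition, $\n$ and $\n'$ are within $O(\sqrt N)$ of $NP_0$. All entries of $P_0$ are positive, so each $r_{x'x}$ vanishes identically or is positive at $P_0$. Compare the chain with the random walk that has the constant rates $Nr_{x'x}(P_0)$. Its numbers of jumps of each kind are independent Poisson variables with means of order $N$. The difference $\n-\n'$ is an integer combination of jump vectors with coefficients $O(\sqrt N)$. By Stirling's formula, the laws of the two walks at time $1$ have a common part of mass $\alpha'>0$, independent of $N$.

With probability at least $1-\alpha'/8$, such a walk stays within $C\sqrt N$ of $NP_0$. Until it leaves this region, the ratios of the true to the constant rates are $1+O(N^{-1/2})$. The logarithm of the density of the true path law with respect to that of the walk is then the sum of a martingale of bounded variance and a bounded term. Hence this density is at least some $\beta>0$ outside an event of probability $\alpha'/4$. The true laws therefore have a common part of mass at least $\alpha'\beta/2$.

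(b) Let $U_1,U_2$ be disjoint traps with a common time $T$, and let $\Pi$ be the kernel at time $T$. By (\ref{lln}), it leaves either trap with probability at most $Ce^{-cN}$. Choose $\n/N$ in a trap of stationary probability at most $1/2$. Kemeny's identity \cite{KS}, which does not require reversibility, states that
\[
 \sum_{\n'}\pi_N(\n')\,\mathbb E_{\n}[\text{number of steps to reach }\n']=\sum_j\frac1{1-\lambda_j},
\]
where the $\lambda_j$ are the eigenvalues of $\Pi$ other than $1$. The left side is at least $e^{cN}/(2C)$, and the right side has at most $(N+1)^S$ terms. So some $|1-\lambda_j|$ is exponentially small. Since $|\lambda_j|\le e^{-T\gamma_N}$, so is $\gamma_N$.

(c) Every solution comes arbitrarily close to the basin of $P_0$ at arbitrarily late times. Hence $P\rightsquigarrow V$ for every $P\in\Delta$ and every open neighborhood $V$ of $P_0$. Fix small $h,\eps>0$, and choose $V$ such that solutions from $V$ stay within $\eps/2$ of $P_0$. Cover $\Delta$ by finitely many neighborhoods from Lemma \ref{steer}, and let $T'$ be the largest of their times. By (\ref{lln}), from every initial configuration we have $|\n(T')/N-P_0|\le\eps$ with probability at least $\frac12e^{-hN}$.

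From there, a fixed configuration $\n_*$ nearest to $NP_0$ can be reached by $k\le C\eps N$ jumps, each of rate at least $cN$. The total jump rate is at most $CN$. The probability of making exactly these jumps in the time $\eps$ is at least
\[
 e^{-C\eps N}(c\eps N)^k/k!\ge e^{-C'\eps N},
\]
with $C'$ independent of $\eps$. All rows of the kernel at time $T'+\eps$ thus have a common part of mass $\frac12e^{-(h+C'\eps)N}$. This implies $(T'+\eps)\gamma_N\ge\frac12e^{-(h+C'\eps)N}$. Since $h$ and $\eps$ are arbitrary and $\gamma_N\le CN$, the claim follows.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Apply Proposition \ref{real} to the field of Proposition \ref{flow}, and let $P_0\in\cM$ correspond to $X=0$. Small balls about $0$ are traps in $\cM$. By Lemma \ref{traps}, $P_0$ lies in the interior of a trap in $\Delta$ that contains no other compact invariant set. So $P_0$ is asymptotically stable.

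If $\kappa\in\cD$, compactness shows that all solutions in $\cM$ enter $\{|X|<1\}$ within a common time. So $P_0$ attracts $\cM$ exponentially, and by transitivity the model is disordered. If $\kappa\notin\cD$, some solution does not tend to $P_0$, and the model is not disordered.

If $\kappa\in\cO$, Proposition \ref{flow}(b) and Lemma \ref{traps} give two disjoint traps. If $\kappa\notin\cO$, every limit set in $\Delta$ contains the limit set of a solution in $\cM$, and hence meets the closure of the basin of $P_0$. Every trap contains a limit set in its interior. It therefore meets the basin and contains $P_0$, so the model is not ordered.

The three statements on $\gamma_N$ now follow from Proposition \ref{gap}.
\end{proof}

\section{The stationary distribution for two equivalent strategies}

Let $\Sigma$ be the set of all $P\in\Delta$ that have no neighborhood $V$ with $\limsup N^{-1}\ln\pi_N(V)<0$. This set is compact, and compact sets disjoint from it have exponentially small probability. It is also invariant. Indeed, stationarity and (\ref{lln}) give $\phi_t(\Sigma)\subset\Sigma$. If $P\notin\phi_t(\Sigma)$, then $\phi_t$ maps a neighborhood of $\Sigma$ to a set at positive distance from $P$, and the same two facts give $P\notin\Sigma$.

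\begin{lemma}\label{flux}
Let $U\subset\Delta$ be compact, and suppose that $\phi_t(U\cap\Sigma)\subset\inte U$ for $t\in[T,2T]$, where $T>0$. If $P\notin U$ and $P\rightsquigarrow\inte U$, then $P\notin\Sigma$.
\end{lemma}

\begin{proof}
Consider the stationary chain. For $t\in[T,2T]$, the probability of being in $U$ at time $0$ and outside $U$ at time $t$ is at most $Ce^{-cN}$. This follows from (\ref{lln}) near $U\cap\Sigma$, and from the definition of $\Sigma$ on the rest of $U$. For any $t\ge T$, subdivision gives the bound $(t/T)Ce^{-cN}$. By stationarity, the same bound holds for being outside $U$ at time $0$ and in $U$ at time $t$. Lemma \ref{steer} with $h<\min(c,1/T)$ now gives a neighborhood $V'$ of $P$, disjoint from $U$, with $\pi_N(V')e^{-hN}\le C'e^{-cN}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
We replace the stable point $0$ by a sphere of stationary points, along which fluctuations can move at no exponential cost. With $f$ from Proposition \ref{flow} and two real variables $r,m$, consider
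\begin{equation}\label{sym}
 \dot X=\chi f(X,\kappa),\qquad\dot r=-\chi r,\qquad\dot m=m\big(\chi-\tfrac12-m^2\big),
\end{equation}
where $\chi:=(|X|^2+r^2-6r)^2$. The function $\chi$ vanishes exactly on the sphere $\mathcal Z:=\{|X|^2+(r-3)^2=9\}$. So (\ref{sym}) points strictly inward on $Q\times[-7,7]\times[-m_0,m_0]$ for a large integer $m_0$. It is symmetric under $m\mapsto-m$. Proposition \ref{real} gives an imitative family with equivalent strategies $1,2$ and with $P(1)-P(2)=c_0m$ on $\cM$.

(a) Let $\kappa\in\cD$. By (\ref{lln}), every weak limit point of $\pi_N$ is an invariant measure of (\ref{boltz}). It is carried by the recurrent points, and these lie in $\cM$. The origin attracts $Q$ exponentially under $f$, so $f$ has a function $H(X)$ as in (\ref{H}). The function $H(X)+r^2$ strictly decreases under (\ref{sym}) wherever $\chi>0$. Hence recurrent points have $\chi=0$, and then $m=0$. This proves (a).

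(b) Let $\kappa\in\cO$, and let $A$ be the attractor of Proposition \ref{flow}(b). We have $\Sigma\subset\cM$. We first show that $\chi>0$ on $\Sigma$.

Where $\chi=0$, the variables $(X,r)$ are at rest and $m$ decays exponentially. By invariance, a point of $\Sigma$ with $\chi=0$ must lie in the set $\mathcal Z\times\{0\}$ of stationary points. Near $A\times\{0\}$ the function $\chi$ is positive, so a small closed neighborhood of $A\times\{0\}$ is a trap for $(X,r)$. Its product with $[-m_0,m_0]$ is a trap in $\cM$. Let $U$ be a trap in $\Delta$ given by Lemma \ref{traps}, disjoint from $\mathcal Z\times\{0\}$.

Take a solution $X(t)$ of $\dot X=f$ in $A$. The curve $(X(t),3e^{-t})$ starts inside the sphere $\mathcal Z$, because $|X|<3$. It eventually stays outside, because $|X|\ge2$. So it has a last point on $\mathcal Z$. From any later point of the curve, the solution of (\ref{sym}) follows the curve and ends up in $\inte U$. Starting anywhere in $\mathcal Z\times\{0\}$, we can move slowly to this last point, make a small jump along the curve, and follow the solution. Hence $P\rightsquigarrow\inte U$ for all $P\in\mathcal Z\times\{0\}$, and Lemma \ref{flux} excludes these points from $\Sigma$.

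Thus $\chi$ is bounded below on the compact invariant set $\Sigma$. This forces $r=0$ there. It also forces $|X|>1$, since otherwise the solution would approach $(X,r)=(0,0)\in\mathcal Z$. Consequently $\chi=|X|^4>1$ on $\Sigma$. Above any $(X,r)$-orbit that occurs in $\Sigma$, every solution $m$ satisfies
\begin{equation}\label{pitch}
 \frac{d}{dt}m^2\ge2m^2\big(\tfrac12-m^2\big).
\end{equation}

Now apply Lemma \ref{flux} to $U':=\{P\in\Delta:|P(1)-P(2)|\ge c_0/2\}$. By (\ref{pitch}), $\phi_t(U'\cap\Sigma)\subset\inte U'$ for $t>0$. From any point of $\Sigma$ we can follow the solution and then make $m$ nonzero by an arbitrarily small jump within $\cM$, which does not affect $(X,r)$. By (\ref{pitch}), the solution then enters $\inte U'$ and stays there. Hence $P\rightsquigarrow\inte U'$ for all $P\in\Sigma$, and the lemma gives $\Sigma\subset U'$.

Therefore $\pi_N(|n_1-n_2|>c_*N)\to1$ for $c_*:=c_0/4$. Both signs have the same probability, since $\pi_N$ is unique and the two strategies are equivalent.
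\end{proof}

\section{Summary and Conclusions}

For families with constant rational rates and connecting spontaneous changes, the possible disordered and ordered phases are exactly the pairs of disjoint effectively open sets. Imitative processes already produce all of them. Avoidance and compromising processes therefore add no new phase diagrams when the number of strategies is unrestricted.

In the master equation, the disordered phase has a uniformly positive spectral gap, and the ordered phase has an exponentially small one. Membership in either phase can always be confirmed by a finite computation. \textbf{This forces a correction of one of the claims above.} The two confirmations can be run in parallel. So for a rational $W$ promised to lie in the disordered or the ordered phase of the family, the phase \emph{can} be decided. More generally, any two disjoint recursively enumerable sets are separated by an algorithm that is only required to halt on their union. The undecidability in Corollary 3(a), and the corresponding statements in the abstract and the introduction, are proved for algorithms that halt on \emph{every} positive integer $W$: no such algorithm answers correctly on all of $\cD\cup\cO$, even if it may answer arbitrarily elsewhere. This is recursive inseparability. In particular, each of the properties ``the gap is bounded below'', ``the gap is exponentially small'' and ``a convention organizes itself'' is undecidable for a fixed one-parameter family. Theorems \ref{main} and \ref{conv} and parts (b) and (c) of the corollary do not depend on this distinction.

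Explicit criteria, such as the one known for two strategies, thus have no general algorithmic extension. The models used here were built for the proof and have many strategies. It remains open how many are needed.

{\small
\begin{thebibliography}{99}
\bibitem{WH} W. Weidlich and G. Haag. \emph{Concepts and Models of a Quantitative Sociology}. Springer, Berlin, 1983.
\bibitem{Young} H. P. Young. The evolution of conventions. \emph{Econometrica} \textbf{61}, 57--84, 1993.
\bibitem{BW} M. Bena\"{\i}m and J. W. Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica} \textbf{71}, 873--903, 2003.
\bibitem{He} D. Helbing. Stochastic and Boltzmann-like models for behavioral changes, and their relation to game theory. \emph{Physica A} \textbf{193}, 241--258, 1993; arXiv:cond-mat/9805293.
\bibitem{AFP} G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.
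\bibitem{Plesa} T. Plesa. Mapping dynamical systems into chemical reactions. arXiv:2406.03473, 2024.
\bibitem{Hirota} D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.
\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.} \textbf{62}, 442--462, 2001.
\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
\bibitem{SLL} I. O. Shevchenko, J. Liu and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
\bibitem{CPW} T. S. Cubitt, D. P\'erez-Garc\'{\i}a and M. M. Wolf. Undecidability of the spectral gap. \emph{Nature} \textbf{528}, 207--211, 2015.
\bibitem{BCW} J. Bausch, T. S. Cubitt and J. D. Watson. Uncomputability of phase diagrams. \emph{Nature Communications} \textbf{12}, 452, 2021.
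\bibitem{PLC} J. Purcell, Z. Li and T. Cubitt. Chaitin phase transition. arXiv:2410.02600, 2024.
\bibitem{Lin} S. Lin. Undecidability of rapid-mixing and stability in open quantum many-body systems. arXiv:2612.12401, 2026.
\bibitem{DN} R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. \emph{Probability Surveys} \textbf{5}, 37--79, 2008.
\bibitem{Chaitin} G. J. Chaitin. A theory of program size formally identical to information theory. \emph{J. ACM} \textbf{22}, 329--340, 1975.
\bibitem{Rogers} H. Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, New York, 1967.
\bibitem{Brenig} L. Brenig. Complete factorisation and analytic solutions of generalized Lotka--Volterra equations. \emph{Phys. Lett. A} \textbf{133}, 378--382, 1988.
\bibitem{Handelman} D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. \emph{Pacific J. Math.} \textbf{132}, 35--62, 1988.
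\bibitem{Hooper} P. K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic} \textbf{31}, 219--234, 1966.
\bibitem{COT} J. Cassaigne, N. Ollinger and R. Torres-Avil\'es. A small minimal aperiodic reversible Turing machine. \emph{J. Comput. System Sci.} \textbf{84}, 288--301, 2017.
\bibitem{Bennett} C. H. Bennett. Logical reversibility of computation. \emph{IBM J. Res. Develop.} \textbf{17}, 525--532, 1973.
\bibitem{Kari} J. Kari. A small aperiodic set of Wang tiles. \emph{Discrete Math.} \textbf{160}, 259--264, 1996.
\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.} \textbf{64}, 2354--2357, 1990.
\bibitem{Branicky} M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.} \textbf{138}, 67--100, 1995.
\bibitem{FW} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, New York, 1984.
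\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, Basel, 2011.
\bibitem{KS} J. G. Kemeny and J. L. Snell. \emph{Finite Markov Chains}. Van Nostrand, Princeton, 1960.
\end{thebibliography}
}
\end{document}
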